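# A dimension-free invariant approximation of the marginal density for gaussian data under arbitrary product priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marginal density of $n$ gaussian observations of unknown noise level, $d$ of which have unknown means with independent priors. We give a parameterization invariant second order formula for this density. Outside a set of small marginal probability, its relative error is $O(\min(d,n-d)/(n-d)^2)$. Nothing is assumed about the priors, the signal to noise ratio or the ratio $d/n$, and the constant does not depend on them. For a prescribed noise level the bound acquires a factor $\log^2(en/(n-d))$. Both rates are shown to be sharp. For priors of generalized gaussian type we also bound the error on individual data sets, including those with coefficients below the threshold. These results extend and correct the marginal approximation theorem of Fossgaard.

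# Chapter 1. Introduction

This paper concerns the Bayesian code length $-\log m(x)$ of a gaussian data vector $x$. We approximate the marginal density $m$ by an invariant formula, and we determine the order of its worst error over all product priors. We then specialize to the priors used in wavelet denoising and compare the formula with the expansion about the joint estimator of signal and noise level.

## 1.1. Code lengths for data in a sparse representation

In denoising by minimum description length [Ris00, RMR06], $d$ of the $n$ wavelet coefficients are treated as signal plus noise and the others as noise alone. Fossgaard [Fos05] gives the signal an IID prior $\pi_\lambda$ of variance $1/\lambda$, and the noise precision $\tau$ a uniform prior on an interval $I_\tau$.

His main theorem [Fos05, Chapter 2, Theorem 4.1] expands the marginal integral about the joint minimum message length estimator $(\theta^*,\tau^*)$ of [WF87]. Up to a perturbation of the arguments of the normal distribution function $P_G$, it asserts that $m=m_F(1+O(\kappa))(1+\xi)$, with explicit bounds on $\kappa$ and $\xi$, where

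$$m_F=\frac{(2\pi)^{(d+1)/2}f(x|\theta^*,\tau^*)\,\pi_\lambda(\theta^*)}{|\mathbf H|^{1/2}\,|I_\tau|}\prod_{i=1}^dP_G\big(\sqrt{\tau^*}\,|\theta_i^*|\big).\tag{1.1}$$

Here $f$ is the likelihood and $\mathbf H$ is the Hessian of the message length. The theorem has three main restrictions:

1. All derivatives of $\log\pi_\lambda$ must be dominated by those of a generalized gaussian distribution (GGD).
2. The estimates $\theta_i^*$ must stay away from zero, by an amount tied to the signal to noise ratio.
3. The interval $I_\tau$ must shrink around $\tau^*$.

Our results remove these restrictions. We also show that the stated error bounds omit a term, which can make $m/m_F$ unbounded.

## 1.2. Laplace approximations in growing dimension

For a fixed regular model, the Laplace approximation has relative error $O(1/n)$ [TK86], and this is tight [BTS22]. Growing dimension was treated formally in [SM95] and rigorously in [BDT15, Ogd18, TR25, Kat24].

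The strongest general result we know is [KK26]. It expands the logarithm of $\int g\,e^{-\Lambda\Phi}$ over $\mathbb R^d$ with remainder $O(d^{j+1}/\Lambda^j)$, for any fixed $j$. It needs no product structure, but it requires smoothness near the mode and $d/\Lambda\to0$. Our problem is outside that range: each mean is observed once, and its prior need not have a density.

Integrating out latent variables before treating a hyperparameter is a standard device [RMC09]. Finocchio and Schmidt-Hieber [FS20] study the resulting posterior of the noise level in our model, and show that it can be inconsistent for fixed means. Its asymptotic normality, under a contraction condition on the signal, is proved in [JvZ13]. Recovery of the noise level from one sample is studied in [KPCS26, She26]. We know of no earlier relative error bound for the marginal density that is uniform over all product priors and all model sizes.

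## 1.3. Connecting the marginal density to the heat flow

After the means are integrated out, the log likelihood of the noise level is a sum of $n$ terms. Elementary estimates bound its higher derivatives by a multiple of $n$. Its curvature may be only of order $n-d$, which can be arbitrarily small compared with $n$.

We close this gap by an inequality for the heat flow, Lemma A.1, which bounds Fisher information by Hellinger distance for every initial measure. Related bounds on differences of score functions, with logarithmic losses, go back to [JZ09]. The other ingredients are classical: Borel's growth lemma [Hay64], the testing argument of [Sch65], and oscillating priors of the kind used in deconvolution lower bounds [Mat02].

## 1.4. Organization of the paper

Chapter 2 defines the formula and states the results for arbitrary priors. Chapter 3 treats GGD-type priors. The proofs are in the appendices.

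# Chapter 2. Development of an invariant marginal formula

## 2.1. The data model and its Fisher information

Let $1\le d\le n$ and $k=n-d$. The data are $x_i=\theta_i+\tau^{-1/2}Z_i$, where the $Z_i$ are standard normal and all variables are independent. For $i\le d$, the mean $\theta_i$ has an arbitrary probability law $\pi_i$ on $\mathbb R$. For $i>d$, the law $\pi_i$ is the point mass at zero. The precision $\tau$ is uniform on $I_\tau=[\tau_1,\tau_2]\subset(0,\infty)$.

Let $\varphi_t$ be the centered normal density of variance $t$, and put $p_{i,t}=\pi_i*\varphi_t$. Let $P_t$ be the law with density $f_t(x)=\prod_{i\le n}p_{i,t}(x_i)$. With $u=\log\tau$ and $U=[\log\tau_1,\log\tau_2]$, the marginal density is

$$m(x)=\frac1{|I_\tau|}\int_Ue^{\ell(u)}\,du,\qquad \ell(u)=u+\log f_{e^{-u}}(x).$$

Put

$$S=\sum_{i>d}x_i^2,\qquad N_0=\frac{k+2}2,\qquad \psi(u)=\sum_{i\le d}\log p_{i,e^{-u}}(x_i).$$

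Then

$$\ell(u)=N_0u-\tfrac12Se^u+\psi(u)-\tfrac k2\log2\pi.\tag{2.1}$$

The Fisher information about the variance is $J(t)=\sum_{i\le n}J_i(t)$, where $J_i(t)=\int(\partial_tp_{i,t})^2/p_{i,t}$. Define

$$N(u)=1+t^2J(t)\quad(t=e^{-u}),\qquad N_*=\inf_{u\in U}N(u).$$

We have $0<J_i(t)\le1/(2t^2)$, with equality for a point mass (Appendix A). Hence $N_0\le N(u)\le1+n/2$.

## 2.2. The approximation formula

Let $\hat u=\log\hat\tau$ be a zero of $\ell'$ in $U$. If there are several, take one that minimizes the message length $-\ell(u)+\frac12\log N(u)$. Put $\hat N=-\ell''(\hat u)$. Differentiation under the integral sign gives

$$\frac{n+2}{\hat\tau}=S+\sum_{i\le d}\mathbb E\big[(x_i-\theta_i)^2\mid x_i,\hat\tau\big],\qquad \hat N=\frac{n+2}2-\frac{\hat\tau^2}4\sum_{i\le d}\operatorname{Var}\big[(x_i-\theta_i)^2\mid x_i,\hat\tau\big].$$

Compare [FS20, Proposition 3.1] for the first identity. We replace the posterior of $\tau$ by the Gamma density that matches it to second order at $\hat u$, which gives

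$$\hat m(x)=\frac{\hat\tau f_{1/\hat\tau}(x)}{|I_\tau|}\,\frac{e^{\hat N}\Gamma(\hat N)}{\hat N^{\hat N}}\,G,\qquad G=\frac1{\Gamma(\hat N)}\int_{\hat N\tau_1/\hat\tau}^{\hat N\tau_2/\hat\tau}y^{\hat N-1}e^{-y}\,dy.\tag{2.2}$$

The relative error is $\mathcal E(x)=m(x)/\hat m(x)-1$. We set $\mathcal E=\infty$ if $\hat u$ does not exist or $\hat N\le0$.

The formula is invariant in the sense of [Fos05]. It uses no coordinates on the means, and $u$ is, up to an affine map, the Fisher arc length of the gaussian likelihood in the noise direction.

## 2.3. The approximation error for arbitrary priors

**Theorem 2.1** (Dimension-free approximation of the marginal density). *For $0<\eta<1$ and $R>1$ there is $C=C(\eta,R)$ with the following property. Let $\tau_2/\tau_1=R$, let $1\le d\le n$, and let $\pi_1,\dots,\pi_d$ be arbitrary. If $N_*\ge C$, then outside a set of $m$-probability at most $\eta$,*

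$$|\mathcal E(x)|\le C\,\frac{\min(d,N_*)}{N_*^2}.$$

*In particular, if $n-d\ge2C$, then outside this set*

$$|\mathcal E(x)|\le4C\,\frac{\min(d,n-d)}{(n-d)^2}.$$

**Theorem 2.2** (Prescribed noise level). *For $0<\eta<1$ and $R>1$ there is $C=C(\eta,R)$ with the following property. Let $\tau_2/\tau_1\le R$, let $\log\tau_0\in U$ be at distance at least $\eta$ from the ends of $U$, and let $\pi_1,\dots,\pi_d$ be arbitrary. If $k\ge1$ and $k\ge C\log^2(en/k)$, then with $P_{1/\tau_0}$-probability at least $1-\eta$,*

$$|\mathcal E(x)|\le C\varepsilon_{n,d},\qquad\text{where}\quad\varepsilon_{n,d}=\frac{\min(d,k)}{k^2}\log^2\frac{en}k.$$

**Theorem 2.3** (Sharpness). *Let $I_\tau=[1/4,4]$. There are absolute constants $c,C>0$ such that the following hold whenever $\min(d,k)\ge C$.*

*(a) For some IID prior, $\mathcal E\le-c\min(d,k)/k^2$ with $m$-probability at least $1/5$.*

*(b) For some IID prior, $\mathcal E\le-c\min(1,\varepsilon_{n,d})$ with $P_1$-probability at least $1/2$.*

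*Proof.* Theorems 2.1 and 2.2 are proved in Appendix C, and Theorem 2.3 in Appendix D. ∎

### 2.3.1. Comments on Theorems 2.1–2.3

1. The priors may be discrete, may have no moments, and may vary with $i$ and $n$. In Theorem 2.1, $d$ may be arbitrarily large while $n-d$ stays fixed.

2. Let $n\to\infty$ with $\min(d,k)\ge C$. At a prescribed noise level, $\mathcal E\to0$ in probability uniformly over priors if and only if $(n-d)/\log^2n\to\infty$. Under $m$, the condition $n-d\to\infty$ suffices.

3. For a fixed IID prior, $N_*\ge cn$, so the error is $O(d/n^2)$ for all $d\le n$. With $d=n$ and a prior having an atom at zero, this covers the sum of the marginals of all $2^n$ subset models with Bernoulli weights.

4. An exceptional set is needed. Take $d=1$, $x_1=0$, $S=n$, $I_\tau=[1/4,4]$ and a prior on $\{0,\sqrt n\}$. The posterior of $\tau$ has two Gamma components, concentrated near $1$ and $1/2$. If the prior weights give them equal mass, then $m/\hat m\to2$.

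5. These theorems concern data drawn from the model, with the $d$ indices fixed in advance. Theorem 3.1 below makes neither assumption.

# Chapter 3. Applying the formula to GGD-type priors

## 3.1. The approximation error for individual data sets

Let $d<n$, and let $\pi_1,\dots,\pi_d$ have density proportional to $\exp(-h(\lambda^{1/2}\theta))$. Assume that $h$ is continuous, is $C^2$ away from zero, and satisfies

$$|h'(y)|\le A|y|^{\nu-1},\qquad|h''(y)|\le A|y|^{\nu-2}\qquad(y\ne0)$$

for some $A>0$ and $0<\nu<2$. These are the first two of the derivative conditions in [Fos05]. Define

$$\beta=A(\lambda/\tau_1)^{\nu/2},\qquad z_i=1+\sqrt{\tau_1}\,|x_i|,\qquad\mu_i=\beta z_i^{\nu-1},$$

$$\Delta=\sum_{i\le d}\big(\beta z_i^{\nu-2}+\mu_i^2+\mu_i^{10}\big).$$

**Theorem 3.1** (Deterministic error bound). *Let $\beta\le B$, where $B\ge1$. There is $C=C(\nu,B)$ such that the following holds for every $x$ and every $I_\tau$. If $C\Delta\le N_0$ and $\ell'$ has a zero in $U$, then this zero is unique and*

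$$|\mathcal E(x)|\le\frac{C\Delta}{N_0^2}\Big(1+\sqrt{N_0(1-G)}\Big).$$

*Proof.* See Appendix E. ∎

### 3.1.1. Comments on Theorem 3.1

1. The last factor is bounded once $\hat u$ is at distance $C\sqrt{\log N_0/N_0}$ from the ends of $U$.

2. For $\nu\le1$ we have $\Delta\le C\beta d$ for all data, including coefficients with $\theta_i^*=0$. The bound is then $O(\beta d/(n-d)^2)$.

3. The hypothesis $C\Delta\le N_0$ does not occur in Fossgaard's main theorem. It is similar in kind to the condition he imposes when normalizing the marginal [Fos05, Chapter 2, Proposition 6.1].

4. Formula (2.2) needs the scalar convolutions $p_{i,t}$ where (1.1) needs scalar modes. Fast tabulated approximations of GGD convolutions are given in [DPN18].

## 3.2. Comparison with the expansion about the joint estimator

**Proposition 3.2.** *For the GGD prior $\frac14\exp(-|\theta|^{1/2})$ and $d=\lfloor n^{1/4}\rfloor$, there are data sets and intervals satisfying the conditions of [Fos05, Chapter 2, Theorem 4.1] for which the bounds given there on $\kappa$ and $\xi$ tend to zero, but*

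$$\log\frac m{m_F}\sim\frac{15}{128}\,\frac{n^{1/4}}{(\log n)^{7/2}}\longrightarrow\infty.$$

*On the same data, $m/\hat m=1+O(n^{-7/4})$.*

*Proof.* See Appendix E. ∎

# Appendix A. The Fisher information along the heat flow

Constants $c,C>0$ may change from line to line, and in this appendix they are absolute. For a single prior $\pi$, write $p_t=\pi*\varphi_t$, $\dot p_t=\partial_tp_t$ and $j(t)=\int\dot p_t^2/p_t$. Put

$$H(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad\mathcal H(t,t')^2=\sum_{i\le n}H(p_{i,t},p_{i,t'})^2.$$

We use the Cauchy–Schwarz inequality in the form

$$|K*g|^2\le(|K|*q)\,\big(|K|*(|g|^2/q)\big),\qquad q>0.\tag{A.1}$$

Since $\dot p_{t+T}=\varphi_T*\dot p_t$, it shows that $j$ is nonincreasing. The score $\dot p_t/p_t$ is a conditional expectation of $(Z^2-1)/(2t)$. Hence $j(t)\le1/(2t^2)$, with equality for a point mass. Also $j>0$, because $\dot p_t=p_t''/2$ and a density is not affine.

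As $\|\partial_t\sqrt{p_t}\|_2=\frac12\sqrt{j(t)}$, Minkowski's inequality gives

$$\mathcal H(t,t')\le\frac12\int_t^{t'}\sqrt{J}\qquad(t<t'),\tag{A.2}$$

and likewise for a single coordinate. The next lemma is a converse.

**Lemma A.1.** *For every $\pi$, all $0<\delta\le s\le t/2$ and all $T\ge\delta$,*

$$j(t)\le C\Big(\delta^{-2}H(p_t,p_{t+T})^2+e^{-s/(2\delta)}j(t-s)\Big).$$

*Proof.* By scaling, let $t=1$. Write $p=p_1$ and $H_T=H(p,p_{1+T})$. By (A.2), $H_\delta^2\le\delta^2j(1)/4$. Put

$$w_T(y)=T^{-1/2}\big(1+|y|/\sqrt T\big)^{-7},\qquad w=w_\delta+w_T.$$

*Step 1: an exceptional set.* Keeping the terms with $a$ between $1+y^2/T$ and twice that number shows that $w_T\le C\sum_{a\ge1}a^{-4}\varphi_{aT}$. Convolution contracts $H$, so the triangle inequality gives $H_{aT}\le aH_T$. Moreover

$$p_{1+aT}\le2p+2\big(\sqrt{p_{1+aT}}-\sqrt p\big)^2.\tag{A.3}$$

The same statements hold with $\delta$ in place of $T$. Thus $w*p\le C_0p+b$, where $b\ge0$ and $\int b\le C_0(H_\delta^2+H_T^2)$. For $K\ge2C_0$, the set $B=\{w*p>Kp\}$ therefore satisfies

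$$\int_Bp\le\frac{2C_0}K\big(\delta^2j(1)+H_T^2\big).$$

*Step 2: the integral over $B$.* As $\delta\le1/2$, we have $\varphi_{1+\delta}(y)\ge\frac12e^{\delta y^2/3}\varphi_1(y)$. Hence $\delta^2(y^2-1)^2\varphi_1\le C\varphi_1+\varphi_{1+\delta}$. By Cauchy–Schwarz,

$$\dot p^2/p\le\tfrac14\,\pi*\big((y^2-1)^2\varphi_1\big)\le\delta^{-2}\big(Cp+\tfrac14p_{1+\delta}\big).$$

With (A.3), this gives $\int_B\dot p^2/p\le C\delta^{-2}\int_Bp+j(1)/8$. Fix the absolute constant $K$ so large that

$$\int_B\dot p^2/p\le\tfrac12j(1)+\delta^{-2}H_T^2.\tag{A.4}$$

*Step 3: the integral off $B$.* Fix a smooth even function $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Fourier transformation shows that

$$\dot p=\rho_1*(p-p_{1+T})+\rho_2*\dot p_{1-s},$$

where

$$\hat\rho_1(\omega)=-\frac{\omega^2\chi(\sqrt\delta\,\omega)}{2(1-e^{-T\omega^2/2})},\qquad\hat\rho_2(\omega)=e^{-s\omega^2/2}\big(1-\chi(\sqrt\delta\,\omega)\big).$$

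By seven integrations by parts, a kernel with transform $g(\sqrt T\omega)$ is bounded by $C(\|g\|_1+\|g^{(7)}\|_1)w_T$. Now $-2\hat\rho_1(\omega)=\delta^{-1}g_1(\sqrt\delta\,\omega)+T^{-1}g_2(\sqrt T\omega)$, with

$$g_1(v)=v^2\chi(v),\qquad g_2(v)=\frac{v^2}{e^{v^2/2}-1}\,\chi\big(v\sqrt{\delta/T}\big).$$

Their norms are uniformly bounded because $\delta\le T$. The corresponding norms of $e^{-sv^2/(2\delta)}(1-\chi(v))$ are at most $Ce^{-s/(4\delta)}$. Therefore

$$|\rho_1|\le C\delta^{-1}w,\qquad|\rho_2|\le Ce^{-s/(4\delta)}w.$$

Next, $w*\varphi_T\le Cw_T$. To see this, scale to $T=1$. The convolution is bounded, and for $|y|\ge1$, splitting it at $|y|/2$ bounds it by $C\varphi_1(y/2)+w(y/2)\le C|y|^{-7}$.

Also $p_{1-s}\le\sqrt2\,p$. So off $B$, each of $w*p$, $w*p_{1+T}$ and $w*p_{1-s}$ is at most $Cp$. There (A.1) gives

$$\dot p^2/p\le C\delta^{-2}\,w*\big(\sqrt p-\sqrt{p_{1+T}}\big)^2+Ce^{-s/(2\delta)}\,w*\big(\dot p_{1-s}^2/p_{1-s}\big).$$

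Integrate, add (A.4), and absorb $j(1)/2$ into the left side. ∎

We measure the local growth of the information by

$$L(t)=\inf_{0<s\le1/2}\ \frac1s\log\frac{e\,J((1-s)t)}{J(t)}\ \ge2.\tag{A.5}$$

**Lemma A.2.** *Let $L=L(1)$. There is an absolute constant $c_0\in(0,1)$ such that*

$$J(1-c_0/L)\le CJ(1),\qquad\mathcal H(1,1+T)^2\ge cJ(1)\min(T,1/L)^2\quad(T>0).$$

*Proof.* Choose $s\le1/4$ with $\log(eJ(1-2s)/J(1))\le4sL$. Then $sL\ge1/4$. Put $\delta_1=1/(KL)$ with $K\ge8$, so that $\delta_1\le s$. For $\delta\le\delta_1$ and $1-s\le t\le1$,

$$e^{-s/(2\delta)}J(t-s)\le e^{-(K/2-4)sL}J(1)\le e^{1-K/8}J(t).$$

Sum Lemma A.1 over the coordinates with $\delta=\min(T,\delta_1)$. For a large absolute $K$, the last term is absorbed. This gives, with an absolute $c_1\le1$,

$$\mathcal H(t,t+T)\ge c_1\sqrt{J(t)}\,\min(T,\delta_1)\qquad(1-s\le t\le1).$$

The case $t=1$ is the second claim. For the first, take $t=1-c_1\delta_1$ and $T=\delta_1$. By (A.2),

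$$c_1\delta_1\sqrt{J(t)}\le\tfrac12c_1\delta_1\sqrt{J(t)}+\tfrac12\delta_1\sqrt{J(1)},$$

so $J(t)\le c_1^{-2}J(1)$. ∎

**Lemma A.3.** *Let $0<\delta\le1/2$, let $t\in\mathbb C$ satisfy $|t-1|\le\delta/20$, and put $Y=p_t/p_1-1$. Then $\int Yp_1=0$ and*

$$\int(|Y|^2+|Y|^5)\,p_1\le C\delta^2j(1-\delta).$$

*Proof.* For $\operatorname{Re}t>0$, the function $p_t$ is holomorphic in $t$ and has integral one. Put $z=t-1+\delta$. Then $\operatorname{Re}(\delta/z)\ge20/21$, and so $|\varphi_z|^a/\varphi_\delta^{a-1}\le C\varphi_{2\delta}$ for $a=2$ and $a=5$.

Apply Hölder's inequality to $\dot p_t=\varphi_z*\dot p_{1-\delta}$ and to $p_t=\varphi_z*p_{1-\delta}$. We get

$$|\dot p_t|^2/p_1\le C\varphi_{2\delta}*\big(\dot p_{1-\delta}^2/p_{1-\delta}\big),\qquad|1+Y|^5p_1\le Cp_{1+\delta}.$$

The first inequality, used along the segment from $1$ to $t$, gives $\int|Y|^2p_1\le C\delta^2j(1-\delta)$.

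By the second inequality and (A.3), there is an absolute $K$ such that $|Y|^5p_1\le C(\sqrt{p_{1+\delta}}-\sqrt{p_1})^2$ wherever $|Y|>K$. By (A.2), the right side has integral at most $C\delta^2j(1)$. Elsewhere $|Y|^5\le K^3|Y|^2$. ∎

# Appendix B. Comparison with a Gamma integral

Put $F(w)=e^w-1-w$. Let $G_N$ be the probability law with density proportional to $e^{-NF}$. It is the law of $\log(X/N)$ when $X$ is Gamma distributed with shape $N$. Chernoff's bound gives

$$G_N(|w|>y)\le e^{-NF(y)}+e^{-NF(-y)}.\tag{B.1}$$

Define $r$ by $\ell(\hat u+w)-\ell(\hat u)=-\hat NF(w)+r(w)$. By (2.1),

$$r(w)=\psi(\hat u+w)-\psi(\hat u)-\psi'(\hat u)w-\psi''(\hat u)F(w).\tag{B.2}$$

With $W=U-\hat u$, formula (2.2) says that $G=G_{\hat N}(W)$ and

$$1+\mathcal E=\int_We^{-\hat NF+r}\Big/\int_We^{-\hat NF}.\tag{B.3}$$

**Lemma B.1.** *Let $1\le L\le\sqrt N$ and $0\le D\le KN$. Let $W$ be an interval of positive length containing $0$. Suppose that $r(0)=r'(0)=r''(0)=0$, and that on $W$*

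$$|r|\le NF/2,\qquad|r^{(j)}(w)|\le DL^{j-2}(1+e^w)\quad(j=3,4,5).$$

*Put $r_j=r^{(j)}(0)$. Then*

$$\frac{\int_We^{-NF+r}}{\int_We^{-NF}}=1+\Theta+O_K\Big(\frac{DL^3}{N^{5/2}}+\frac{DL}{N^{3/2}}\sqrt{1-G_N(W)}\Big),$$

*where*

$$\Theta=\frac{r_4}{8N^2}-\frac{5r_3}{12N^2}+\frac{5r_3^2}{24N^3}=O_K\Big(\frac{DL^2}{N^2}\Big).$$

*Proof.* Let $\langle\cdot\rangle_W$ denote the average over $W$ with weight $e^{-NF}$. We have $F\asymp w^2$ on $[-1,1]$, $F\ge c|w|$ for $w\le-1$, and $F\ge ce^w$ for $w\ge1$. Hence $N^{a/2}|w|^a(1+e^w)^3e^{-NF/2}$ is at most $C_a$ and has integral at most $C_aN^{-1/2}$. Since $\int_We^{-NF}\ge c\min(|W|,N^{-1/2})$, it follows that

$$\big\langle|w|^a(1+e^w)^3e^{NF/2}\big\rangle_W\le C_aN^{-a/2}.\tag{B.4}$$

Put $q=r_3w^3/6+r_4w^4/24+r_3^2w^6/72$. Taylor's theorem gives

$$|e^r-1-q|\le CL^3\big(D|w|^5+D^2|w|^7+D^3|w|^9\big)(1+e^w)^3e^{NF/2}.$$

By (B.4), the average of the right side is $O_K(DL^3N^{-5/2})$.

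Again by (B.4), both $\langle q^2\rangle_W^{1/2}$ and $\langle q^2\rangle_{\mathbb R}^{1/2}$ are $O_K(DLN^{-3/2})$. Therefore

$$\langle q\rangle_W-\langle q\rangle_{\mathbb R}=(1-G_N(W))\langle q\rangle_W-\int_{W^c}q\,dG_N=O_K\big(DLN^{-3/2}\sqrt{1-G_N(W)}\big).$$

Finally, $G_N$ has moment generating function $\Gamma(N+z)/(\Gamma(N)N^z)$. Its first three cumulants are $-1/(2N)$, $1/N$ and $-1/N^2$, each with relative error $O(1/N)$. Its $j$th cumulant is $O(N^{1-j})$ for $j\ge4$. So its third, fourth and sixth moments are $-5/(2N^2)$, $3/N^2$ and $15/N^3$, each with relative error $O(1/N)$. Thus $\langle q\rangle_{\mathbb R}=\Theta+O_K(DL^2N^{-3})$. ∎

# Appendix C. The approximation error for arbitrary priors

**Proposition C.1.** *Let $\tau_2/\tau_1\le R$, and let $u_0\in U$ be at distance at least $\eta$ from the ends of $U$. Put*

$$t_0=e^{-u_0},\quad N=N(u_0),\quad L=L(t_0),\quad D=\min(d,N),\quad M=N/L^2.$$

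*There are $C_1$ and $C$, depending only on $\eta$ and $R$, such that if*

$$M\ge C_1\log^3(eN/N_0),\tag{C.1}$$

*then the following hold with $P_{t_0}$-probability at least $1-\eta$:*

1. *$|\hat u-u_0|\le CN^{-1/2}$ and $|\hat N-N|\le N/10$.*
2. *$|\psi^{(j)}|\le CDL^{j-2}$ between $u_0$ and $\hat u$, for $2\le j\le5$.*
3. *$|\mathcal E-\Theta|\le CDL^3N^{-5/2}$, where $\Theta$ is formed from $\hat N$ and $r_j=\psi^{(j)}(\hat u)-\psi''(\hat u)$. In particular, $|\mathcal E|\le CDL^2/N^2$.*

*Proof.* By scaling, let $u_0=0$. Constants may depend on $\eta$ and $R$, and $C_1$ is chosen last, so $M$ is as large as we need. Each use of Markov's or Chebyshev's inequality below discards an event of probability at most $\eta/10$.

We first observe that

$$d<N\ \Longrightarrow\ L\le8.\tag{C.2}$$

Indeed, $d<1+n/2$ gives $N\ge N_0>n/4$, and so $J(1)=N-1>n/8$. As $J(1/2)\le2n$, the choice $s=1/2$ in (A.5) gives $L\le2\log(16e)<8$. Consequently $D/L^2\ge1/64$ in all cases.

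*Step 1: local derivatives.* For $i\le d$, put $Y_i(u)=p_{i,e^{-u}}(x_i)/p_{i,1}(x_i)-1$. Take $\delta=c_0/L$ in Lemma A.3. The lemma then applies on a complex disc $|u|\le4\sigma$, where $\sigma=c/L$. By Lemma A.2, and because $J_i(1-\delta)\le2$, we have $\sum_{i\le d}J_i(1-\delta)\le CD$.

Let $s_i$ and $s_0$ be the maxima of $|Y_i|$ and $|\sum_iY_i|$ on $|u|\le2\sigma$. Cauchy's formula bounds each maximum by twice the corresponding mean on $|u|=4\sigma$. The $Y_i$ are independent and centered, so

$$\mathbb E\Big[s_0^2+\sum_{i=1}^d(s_i^2+s_i^5)\Big]\le CD/L^2.\tag{C.3}$$

By Markov's inequality, we may assume that the bracket itself is at most $CD/L^2$. Then $s_0\le CD/L^2$, and $s_i\le CM^{1/5}$ for $i\ge1$.

Put $\rho=M^{-1/3}/L$ and $W_0=[-\rho,\rho]$, so that $W_0\subset U\cap[-\sigma,\sigma]$. On $W_0$, Schwarz's lemma gives $|Y_i|\le CM^{1/5-1/3}\le1/2$, and Cauchy's estimates give $|Y_i^{(j)}|\le CL^js_i$. Write

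$$\psi-\psi(0)=\sum_iY_i+\sum_i\big(\log(1+Y_i)-Y_i\big).$$

For $2\le j\le5$, each term in the $j$th derivative of $\log(1+Y_i)-Y_i$ contains between two and five factors $Y_i^{(a)}$ with $a\ge0$, divided by a power of $1+Y_i$. Hence

$$|\psi^{(j)}|\le CL^j\Big(s_0+\sum_{i=1}^d(s_i^2+s_i^5)\Big)\le CDL^{j-2}\quad\text{on }W_0.\tag{C.4}$$

*Step 2: the local maximum.* The variable $\ell'(0)$ has mean $1$ and variance $N-1$. The variable

$$\ell''(0)=-S/2+\sum_iY_i''(0)-\sum_iY_i'(0)^2$$

has mean $1-N$. By (C.3), its variance is at most $CNL^2$. We may therefore assume that $|\ell'(0)|\le C\sqrt N$, $|\ell''(0)+N|\le CNM^{-1/2}$ and $S\le CN$.

By (C.4), $|\ell'''|\le CNL$ on $W_0$. Hence $|\ell''+N|\le CNM^{-1/3}\le N/10$ there. Thus $\ell'$ has exactly one zero $\tilde u$ in $W_0$, and $|\tilde u|\le CN^{-1/2}\le\rho/2$.

Put $g(u)=e^{\ell(u)-\ell(0)}$. Since $N\rho^2=M^{1/3}$, we have

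$$g(\tilde u)\ge1,\qquad g(\pm\rho)\le e^{-cM^{1/3}},\qquad\int_{W_0}g\ge cN^{-1/2}.\tag{C.5}$$

*Step 3: tests against distant noise levels.* Put $\varrho(T)=\int\sqrt{f_1f_{1+T}}$. Then $\varrho(T)\le\exp(-\mathcal H(1,1+T)^2/2)$. For $T\le R$, the $k$ pure noise coordinates give $\mathcal H(1,1+T)^2\ge ckT^2$. Together with Lemma A.2, this yields

$$\varrho(T)\le\exp\big(-cM^{1/3}-ckT^2\big)\qquad(\rho/4\le T\le R).$$

Let $\epsilon=N^{-1/2}$. Cover the set $\{e^{-u}:u\in U\setminus W_0\}$ by those intervals $[a,a+\epsilon]$, $a\in1+\epsilon\mathbb Z$, that meet it. Each has $a>0$ and $T_a=|a-1|\in[\rho/4,R]$. By (C.1),

$$\sum_a\varrho(T_a)^{1/4}\le C\sqrt{N/N_0}\;e^{-cM^{1/3}}\le e^{-c'M^{1/3}}.\tag{C.6}$$

For $0\le v\le\epsilon$, Lemma A.3 with $\delta=20\epsilon$ and Lemma A.2 give

$$\int f_{1+v}^2/f_1\le\exp\big(C\epsilon^2J(1-20\epsilon)\big)\le C.\tag{C.7}$$

We now construct functions $0\le\phi_a\le1$ with

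$$\mathbb E_{P_1}\phi_a\le\varrho(T_a),\qquad\mathbb E_{P_{a+v}}(1-\phi_a)\le C\sqrt{\varrho(T_a)}\quad(0\le v\le\epsilon).\tag{C.8}$$

For $a>1$, take $\phi_a=\mathbf 1\{f_a>f_1\}$. Its error probabilities under $P_1$ and $P_a$ are at most $\varrho(T_a)$. By (A.1) and (C.7), $\int f_{a+v}^2/f_a\le C$. Cauchy–Schwarz then gives (C.8).

For $a<1$, add independent gaussian noise of variance $T_a$ to each coordinate of $x$. Let $\phi_a(x)$ be the conditional probability that the result lies in $\{f_1>f_{1+T_a}\}$. The added noise turns $P_1$ into $P_{1+T_a}$ and $P_{a+v}$ into $P_{1+v}$. So (C.8) follows from (C.7) in the same way.

Let $\mathcal A$ be the event that $\phi_a\le1/2$ for all $a$. By (C.6) and (C.8), $P_1(\mathcal A^c)\le\eta/10$, and $P_t(\mathcal A)\le C\sqrt{\varrho(T_a)}$ for $t\in[a,a+\epsilon]$.

*Step 4: the tail and the choice of $\hat u$.* Define

$$\mathcal T=\int_{U\setminus W_0}\Big(g(u)+\frac{|g'(u)|}{\sqrt{N(u)}}\Big)\,du.$$

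We have $g(u)=e^uf_{e^{-u}}/f_1$, and $\ell'(u)$ has second moment $N(u)$ under $P_{e^{-u}}$. So the integrand, multiplied by $\mathbf 1_{\mathcal A}$, has $P_1$-expectation at most $2e^uP_{e^{-u}}(\mathcal A)^{1/2}$. By (C.6) and Markov's inequality, we may assume that

$$\mathcal T\le N^{-1/2}e^{-cM^{1/3}}.\tag{C.9}$$

Monotonicity of $J$ gives $N(u)\le R^2N(u')$ for $u\le u'$ in $U$. Hence

$$g(u)\le g(\rho)+R\sqrt{N(u)}\,\mathcal T\quad(u>\rho),\qquad g(u)\le g(-\rho)+R\sqrt N\,\mathcal T\quad(u<-\rho).$$

Using $N(u)\ge N_0$, (C.5), (C.9) and (C.1), we obtain on $U\setminus W_0$

$$g(u)/\sqrt{N(u)}\le CN_0^{-1/2}e^{-cM^{1/3}}\le N^{-1/2}e^{-c'M^{1/3}}.$$

On the other hand, $N(\tilde u)\le CN$ by Lemma A.2, so $g(\tilde u)/\sqrt{N(\tilde u)}\ge cN^{-1/2}$. The selection rule of Section 2.2 therefore gives $\hat u=\tilde u$. This proves assertions 1 and 2.

*Step 5: the integral.* On $W_0-\hat u$, (B.2) and (C.4) give $|r^{(j)}|\le CDL^{j-2}$ for $j=3,4,5$. They also give

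$$|r(w)|\le CDL|w|^3\le CNM^{-1/3}w^2\le\hat NF(w)/2.$$

So Lemma B.1 applies on this interval, with $\hat N$ and $CD$ in place of $N$ and $D$. By (B.1), $1-G_{\hat N}(W_0-\hat u)\le e^{-cM^{1/3}}$.

By this bound, (C.5) and (C.9), enlarging $W_0$ to $U$ changes each integral in (B.3) by a relative amount at most $Ce^{-cM^{1/3}}$. Finally,

$$e^{-cM^{1/3}}\le CM^{-5/2}\le C(D/L^2)M^{-5/2}=CDL^3N^{-5/2}.$$

This proves assertion 3. ∎

**Proof of Theorem 2.2.** Scale so that $\tau_0=1$. As $J(1)\ge k/2$ and $J(1/2)\le2n$, we have $L\le2\log(4en/k)$. Hence

$$M\ge c\,\frac N{N_0}\,\frac k{\log^2(en/k)}.$$

Since $y\ge c\log^3(ey)$ for $y\ge1$, the hypothesis implies (C.1). The function $y\mapsto\min(d,y)/y^2$ is decreasing and $N\ge k/2$, so assertion 3 gives the result. ∎

**Proof of Theorem 2.1.** Scale so that $t=1/\tau$ ranges over $[1,R]$. Its prior density is bounded in terms of $R$. We follow the proof of Borel's growth lemma. The sets

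$$E_j=\{t\in[1,R]:2^j\le J(t)/J(R)<2^{j+1}\},\qquad j\ge0,$$

are intervals that partition $[1,R]$. Put $s_j=\epsilon2^{-j/4}$.

From each $E_j$, discard the points within $Rs_j$ of its left endpoint. Discard also those $t$ for which $-\log t$ is within $\epsilon$ of an end of $U$. For small $\epsilon=\epsilon(\eta,R)\le\eta/2$, the discarded set has prior probability at most $\eta/2$.

If $t\in E_j$ remains, then $(1-s_j)t\in E_j$, and so $L(t)\le\log(2e)/s_j\le C2^{j/4}$. At the same point,

$$N\ge J(t)\ge2^jJ(R)\ge2^j(N_*-1)/R^2.$$

Thus $L^2\le C\sqrt{N/N_*}$, and so $M\ge c\sqrt{NN_*}$. For large $N_*$ this implies (C.1). Apply Proposition C.1 with $\epsilon$ in place of $\eta$.

If $d\ge N$, the error is at most $C/M\le C/N_*$, and $\min(d,N_*)=N_*$. If $d<N$, then by (C.2) the error is at most $Cd/N^2\le C\min(d,N_*)/N_*^2$. Averaging over $t$ completes the proof. ∎

# Appendix D. The lower bounds

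Take the IID prior with density proportional to $1+a\cos\omega\theta$ on $[-A,A]$, where $0<a\le1$ and $A$ is a multiple of $2\pi/\omega$. Let the true variance be $1$. Assume that $\tau_2/\tau_1=16$ and $[1/2,2]\subset I_\tau$. Put

$$\Lambda=\omega^2/2,\qquad b=ae^{-\Lambda},\qquad Q=db^2\Lambda^2/2.$$

**Lemma D.1.** *There is an absolute constant $\Lambda_0\ge3$, and for each $K\ge1$ a constant $C_K$, with the following property. Suppose that*

$$\Lambda\ge\Lambda_0,\qquad\min(d,k)/K\le Q\le k/20,\qquad Q\ge C_K\Lambda^2.$$

*Then for large $A$, we have $\mathcal E\le-Q\Lambda^2/(3k^2)$ with $P_1$-probability at least $1/2$.*

*Proof.* Let $A\to\infty$ with the other parameters fixed, and put $b_t=ae^{-\Lambda t}$. On $|x|\le A-\sqrt A$, the difference $2Ap_t(x)-(1+b_t\cos\omega x)$ and its $t$-derivatives tend to zero. The convergence is uniform for $t$ in compact subsets of $(0,\infty)$. The remaining $x$ have vanishing probability, and the score has bounded fourth moment. Hence, for $i\le d$,

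$$J_i(t)\to\frac{\Lambda^2b_t^2}{2\pi}\int_0^{2\pi}\frac{\cos^2\alpha}{1+b_t\cos\alpha}\,d\alpha.$$

For large $A$, this gives $k/2\le N\le k$ and $J(1-1/\Lambda)\le CJ(1)$. Therefore $L\le C\Lambda$, $D\le KQ$ and $M\ge cQ/\Lambda^2$. So Proposition C.1 applies with $\eta=1/4$ if $C_K$ is large.

By the same convergence, the derivatives of $\psi$ at zero converge jointly in law to those of

$$\sum_{i\le d}\log\big(1+b\,v_i\,\gamma(u)\big),\qquad\gamma(u)=e^{\Lambda(1-e^{-u})}-1,\qquad v_i=\frac{\cos\alpha_i}{1+b\cos\alpha_i}.$$

Here the $\alpha_i$ are IID on $[0,2\pi]$ with density $(1+b\cos\alpha)/(2\pi)$. The $v_i$ are centered, bounded by $2$, and have variance $\frac12+O(b)$. So with probability at least $0.9$,

$$\sum_iv_i=O(\sqrt d),\qquad\sum_iv_i^2=d/2+O(bd+\sqrt d).$$

Moreover $\gamma(0)=0$. For $1\le j\le4$ we have $\gamma^{(j)}(0)=\Lambda^j(1+O(1/\Lambda))$, and so $(\gamma^2)^{(j)}(0)=\Lambda^j(2^j-2+O(1/\Lambda))$.

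Expand the logarithm, and pass from $0$ to $\hat u$ by assertions 1 and 2 of Proposition C.1. With $\epsilon=1/\Lambda+K\Lambda/\sqrt Q$, and with probability at least $1/2$, we obtain

$$\psi^{(j)}(\hat u)=-Q\Lambda^{j-2}\big(2^{j-1}-1+O(\epsilon)\big),\qquad j=2,3,4.$$

Thus $r_3=-Q\Lambda(3+O(\epsilon))$ and $r_4=-Q\Lambda^2(7+O(\epsilon))$. On the same event, assertion 3 gives

$$\mathcal E=\frac{Q\Lambda^2}{\hat N^2}\Big(-\frac78+\frac{15Q}{8\hat N}+O(\epsilon)\Big).$$

Since $9Q\le0.45k\le\hat N\le1.1k$, the bracket is at most $-2/3+O(\epsilon)$. This is at most $-1/2$ when $\Lambda_0$ and $C_K$ are large. ∎

**Proof of Theorem 2.3.** For (a), take $\omega^2=4\Lambda_0$ and $a^2=\min(1,k/d)$. Rescaling a true precision $\tau_0\in[1/2,2]$ to $1$ gives $\Lambda\in[\Lambda_0,4\Lambda_0]$ and $Q=\frac12\min(d,k)\Lambda^2e^{-2\Lambda}$. So Lemma D.1 applies with an absolute $K$, and $A$ can be chosen uniformly in $\tau_0$. The event $\tau_0\in[1/2,2]$ has prior probability $2/5$.

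For (b), the same prior suffices if $d\le e^{2\Lambda_0}k$. Otherwise take

$$\Lambda=\min\Big(\tfrac12\log\frac dk,\ \sqrt{\frac k{20C_{20}}}\Big),\qquad b^2=\frac k{10d\Lambda^2}.$$

Then $a\le1$ and $Q=k/20$, and $\Lambda\ge\Lambda_0$ for large $k$. Lemma D.1 with $K=20$ gives $\mathcal E\le-\Lambda^2/(60k)\le-c\min(1,\varepsilon_{n,d})$. ∎

# Appendix E. The estimates for GGD-type priors

**Proof of Theorem 3.1.** Constants may depend on $\nu$ and $B$. We first show that

$$|\psi^{(j)}|\le C_1\Delta\quad\text{on }U,\qquad1\le j\le5.\tag{E.1}$$

Fix $i\le d$ and $\tau=e^u$, and for the moment define $\beta$, $z=z_i$ and $\mu=\mu_i$ with $\tau$ in place of $\tau_1$. The quantities $\beta$, $\beta z^{\nu-2}$ and $\mu$ decrease with $\tau$. So it suffices to bound the derivatives of the $i$th term $\psi_i$ of $\psi$ by $C(\beta z^{\nu-2}+\mu^2+\mu^{10})$.

Put $V(y)=h(y\sqrt{\lambda/\tau})$ and $y_0=\sqrt\tau\,x_i$. The posterior density of $Z=\sqrt\tau(x_i-\theta_i)$ is proportional to $\varphi_1e^{-\Omega}$, where $\Omega(y)=V(y_0-y)-V(y_0)$. With expectation taken under this density,

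$$\psi_i(u+w)-\psi_i(u)=w/2+\log\mathbb E\exp\big(-(e^w-1)Z^2/2\big).$$

The first five derivatives at $w=0$ are therefore polynomials in the moments $m_a=\mathbb EZ^{2a}$, $a\le5$. They vanish at the standard normal moments. By Hölder's inequality, they are bounded by $C(1+m_5)$.

We have

$$|\Omega(y)|\le C\mu(1+|y|)^{\max(1,\nu)},\qquad|\Omega(y)+\Omega(-y)|\le C\beta z^{\nu-2}(1+|y|)^2.$$

For $z\ge4(1+|y|)$, these follow from the bounds on $V'$ and $V''$. For $z<4(1+|y|)$, they follow from $|V(a)-V(0)|\le\beta|a|^\nu/\nu$.

Suppose that $\mu\le B$. Since $\nu<2$, we then have $\int\varphi_1e^{-\Omega}\ge c$ and

$$\big|e^{-\Omega(y)}+e^{-\Omega(-y)}-2\big|\le C(\beta z^{\nu-2}+\mu^2)\,e^{y^2/4}.$$

So the $m_a$ are bounded and differ from the normal moments by $O(\beta z^{\nu-2}+\mu^2)$, as required.

Suppose instead that $\mu>B$. Then $\nu>1$, and $|\Omega'(y)|\le\mu+B|y|^{\nu-1}$. Integration by parts gives

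$$m_5=9m_4-\mathbb E[Z^9\Omega'(Z)]\le9m_5^{4/5}+\mu m_5^{9/10}+Bm_5^{(8+\nu)/10}.$$

Hence $m_5\le C\mu^{10}$. This proves (E.1).

Now assume $C_1\Delta\le N_0/20$. At any zero of $\ell'$, (2.1) gives

$$-\ell''=N_0+\psi'-\psi''\in[0.9N_0,\,1.1N_0].$$

Every zero is thus a strict local maximum of $\ell$, so there is only one, and $\hat N\ge1$.

Since $\min(w^2/2,2|w|)\le3F(w)$, (B.2) gives $|r|\le4C_1\Delta F\le\hat NF/2$. It also gives $|r^{(j)}|\le C_1\Delta(1+e^w)$ for $j=3,4,5$. Apply Lemma B.1 to (B.3) with $L=1$ and $D=C_1\Delta$. ∎

**Proof of Proposition 3.2.** Let $V(\theta)=|\theta|^{1/2}$ and $x_1=\dots=x_d=z=\log n$. Let $\theta^*$ minimize $\frac12(z-\theta)^2+V(\theta)$, so that $z-\theta^*=O(z^{-1/2})$. Choose the other coordinates so that $S=k+2-d(z-\theta^*)^2$. Take $U=[-y,y]$ with $y=\log N_0/(2\sqrt{N_0})$.

Up to a constant, the joint message length of [Fos05] is

$$-N_0\log\tau+\frac\tau2\Big(S+\sum_{i\le d}(z-\theta_i)^2\Big)+\sum_{i\le d}V(\theta_i).$$

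Its minimum over $\theta$ is stationary at $\tau=1$ and has second derivative $N_0/\tau^2+O(d)>0$ on $I_\tau$. Hence $\tau^*=1$, every $\theta_i^*$ equals $\theta^*$, and

$$|\mathbf H|=(1+V''(\theta^*))^d\,(N_0+O(d)).$$

The prior is a GGD, the interval has the width required in [Fos05], and the quantity $\zeta$ of that theorem tends to zero. The bounds stated there on $\kappa$ and $\xi$ are $O(n^Ce^{-z^2/3})$, and the product in (1.1) tends to one.

Here $\Delta=O(d)$. By (2.1) and (E.1), $\ell(u)-\ell(0)=-N_0F(u)+O(dy)$ on $U$, and $dy\to0$. Therefore $m\sim|I_\tau|^{-1}f_1(x)\sqrt{2\pi/N_0}$, and so

$$m/m_F\sim\big(\mathbb E\,e^{-\mathcal R(Y)}\big)^d.$$

In this formula, $Y$ is centered normal with variance $1/(1+V''(\theta^*))$, and $\mathcal R$ is the remainder of the second order Taylor expansion of $V$ at $\theta^*$.

On $|Y|\le\sqrt z$,

$$\mathcal R(Y)=\tfrac16V'''(\theta^*)Y^3+\tfrac1{24}V''''(\theta^*)Y^4+O(z^{-9/2}|Y|^5),\qquad\mathcal R(Y)^2=O(z^{-5}Y^6).$$

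Elsewhere $-\mathcal R(Y)\le\sqrt z+|Y|$, so that region contributes $O(e^{-cz})$. Since $V''''(\theta)=-\frac{15}{16}\theta^{-7/2}$,

$$\mathbb E\,e^{-\mathcal R(Y)}=1+\tfrac{15}{128}z^{-7/2}+O(z^{-9/2}).$$

This proves the first assertion.

Finally, $\ell'$ has a zero $\hat u=O(d/n)$, and $N_0(1-G)\to0$ by (B.1). Theorem 3.1 therefore gives $\mathcal E=O(d/n^2)=O(n^{-7/4})$. ∎
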